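# A KORN INEQUALITY FOR CONNECTIONS: WHEN CAN CURVATURE DOMINATE A FIELD'S OWN VARIATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local average of a vector field on a curved space has two sources of bias. One is the variation of the field, measured by its symmetric covariant Hessian. The other appears when parallel transport is replaced by a cheaper rule, and for the standard rules on the sphere it is proportional to curvature times the field. The ratio $\Xi$ of the second quantity to the first has been proposed as a diagnostic for the value of transport. It can be infinite at a point. We ask whether it can be large on most of the space. For bundles of planes we prove a Korn inequality that controls the curvature term by the symmetric Hessian, with a constant independent of the connection. This leads to a classification over all closed manifolds. The ratio, taken against a global Hessian bound, has uniformly exponential tails exactly when the rank is two and either the bundle is nontrivial or every Killing field of the base is parallel. In every higher rank it can be arbitrarily large on nearly the whole base. For tangent fields on surfaces, a mean-square bound holds with a constant independent even of the metric, and the known sufficient condition for transport, $\Xi>4$, is never met by an incompressible field.

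## 1 INTRODUCTION

Anonymous (2027) compares two ways of averaging vectors attached to nearby points: by parallel transport, and by a fixed reference such as ambient projection or normal coordinates. On the sphere, the size of the reference bias relative to the bound on the smoothing bias is the *transport-relevance ratio* $\Xi=|\kappa|\,|V|/L_2$. Here $\kappa$ is the curvature and $L_2$ bounds the symmetric Hessian of the field $V$. Corollary 2 of that paper shows that, under isotropic sampling, transport has smaller leading bias than ambient projection when $\Xi>4$. Its transport-dominated regime requires $\Xi\gg1$. We ask how much of a manifold this regime can occupy.

Formally, the numerator and denominator come from the two halves of one tensor,

$$\nabla_j\nabla_kV=S_{jk}+\tfrac12F_{jk}V,\qquad S:=\operatorname{Sym}\nabla^2V, \tag{1}$$

where $F$ is the curvature of the connection. At a single point the halves are unrelated. A radially parallel field has $S=0$ at its anchor whatever the curvature, so there is no pointwise bound on $\Xi$ (Anonymous, 2027, Prop. 8). In elasticity, however, Korn's inequality bounds the antisymmetric part of a gradient by its symmetric part after integration. Our question is whether the same happens in equation 1, uniformly over connections.

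**Motivation.** Curvature is a property of the space and variation is a property of the field, so one expects to reach $\Xi\gg1$ by increasing the first or decreasing the second. Yet on real winds Anonymous (2027) estimates $\Xi<1$ at all 642 locations. It is therefore useful to know which values of the diagnostic the geometry permits at all.

**Contributions.** **(1) A Korn inequality for connections** (Thm. 1). It holds on plane bundles with no assumption on the size, sign or oscillation of the curvature, and across the zeros of the field. **(2) A classification** (Thm. 2) of the oriented bundles on which curvature can dominate, with the optimal tail in the remaining cases (Prop. 1). **(3) Universal constants for tangent fields** (Thm. 3), including a geometric meaning for the threshold 4 and bounds on the cost of omitting transport (Cor. 2).

**Organization.** Sections 3–5 state the results and explain their mechanisms. Section 6 discusses earlier work. All proofs are in Appendices A–C.

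## 2 SETUP AND THE TRANSPORT-RELEVANCE RATIO

**Geometry.** Throughout, $\mathcal M$ is a closed connected Riemannian manifold of dimension $d\ge2$. The bundle $\mathcal E\to\mathcal M$ is oriented, has rank $r\ge2$ and carries a fibre metric. Connections are smooth and metric, and sections are smooth. Global norms $\|\cdot\|_p$ use the volume normalized to total mass one. Pointwise, in an orthonormal frame,

$$|S|=\max_{|e|=1}|S(e,e)|,\qquad |FV|^2=\sum_{j<k}|F_{jk}V|^2,\qquad \Delta V=\sum_jS_{jj}.$$

For the Levi-Civita connection of a surface, $|FV|=|\kappa|\,|V|$.

**The ratio.** For a window radius $0\le\rho\le\infty$, put

$$L_\rho(b)=\max_{d(b,b')\le\rho}|S|(b'),\qquad \Xi_\rho(b)=\frac{|FV|(b)}{L_\rho(b)}, \tag{2}$$

with $0/0=0$. On $TS^2$ this is the ratio of Anonymous (2027) at the target $b$. It is nonincreasing in $\rho$. Thus $\Xi_0$ is the pointwise ratio, and $\Xi_\infty$ uses one smoothness bound for the whole field.

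**Relation to bias.** Transporting $V$ back along a geodesic gives

$$P_{b\leftarrow\operatorname{Exp}_bx}V(\operatorname{Exp}_bx)=V(b)+\nabla_xV+\tfrac12S(x,x)+O(|x|^3). \tag{3}$$

For centred offsets $x$ with covariance $\Sigma_b$, the transported average therefore has leading bias $\frac12\Sigma_b^{jk}S_{jk}$. Over designs with a given $\operatorname{tr}\Sigma_b$, the largest norm of this bias is $\frac12|S|\operatorname{tr}\Sigma_b$.

## 3 A KORN INEQUALITY FOR PLANE BUNDLES

Set $p_0=\max\{2,(d+1)/2\}$, so that $p_0=2$ in dimensions two and three.

**Theorem 1** (Korn inequality, uniformly in the connection). *There is a constant $C$, depending only on $\mathcal M$, such that for every oriented plane bundle, every connection, every section and every $p\in[p_0,\infty)$,*

$$\|FV\|_p\le Cp\,\big(\|S\|_p+\|\nabla V\|_p\big). \tag{4}$$

**Why the classical inequality does not suffice.** Identify the fibres with complex lines. Where $V\ne0$, the unit section $V/|V|$ has a connection form $\mathrm iA$. If $|V|\equiv1$, the component of $S$ along $\mathrm iV$ is $\operatorname{Sym}\nabla A$ and $|FV|=|dA|$, so equation 4 follows from Korn's inequality for $A$. In general both quantities carry the weight $|V|$. This weight is arbitrary and can vanish, and $A$ can be singular at its zeros.

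**Mechanism.** We examine each point at the scale on which $V$ changes appreciably relative to its length. If $S$ is negligible against $FV$ there, a compactness argument forces $V$ to be nearly a real affine function $t$ times a parallel unit section. The term $FV$ must then grow like $t^{-2}$ towards the zero set of $t$. Its average near the original point is consequently a small fraction of its own maximal function, and such terms can be absorbed. Rank two is needed because it makes each $\nabla_jV$ a scalar multiple of $V$, with a scalar that commutes with $F$.

On Euclidean space the gradient term disappears by scaling.

**Corollary 1** (Magnetic form). *Let $A$ be any smooth real one-form on $\mathbb R^d$, and let $B=dA$ and $D=\partial+\mathrm iA$. With an absolute constant $C$,*

$$\|B_{jk}\psi\|_{L^p}\le Cp\,\|\operatorname{Sym}D^2\psi\|_{L^p}\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^d;\mathbb C),\ 2\le p<\infty .$$

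## 4 WHEN CAN CURVATURE DOMINATE? RANK, TOPOLOGY, AND SYMMETRY

**Theorem 2** (Classification). *The following are equivalent. In (b)–(d), the constant must work for all connections and all sections of $\mathcal E$.*

- *(a) The rank is two, and either $\mathcal E$ is nontrivial or every Killing field on $\mathcal M$ is parallel.*
- *(b) $\|FV\|_p\le Cp\,\|S\|_p$ for all $p\in[p_0,\infty)$.*
- *(c) $\operatorname{vol}\{\Xi_\infty>t\}\le Ce^{-t/C}$ for all $t>0$.*
- *(d) $\int_{\mathcal M}\Xi_\infty\le C$.*

*When they hold, the constants depend only on $\mathcal M$.*

Condition (a) covers $TS^2$ with an arbitrary connection. It also covers every oriented plane bundle over a flat torus or over an oriented surface of genus at least two. In these cases one cannot make $FV$ large on average without making the field rough.

**Finite windows.** Since $L_\rho\ge|S|$, statement (b) gives, for every $\rho$,

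$$\int_{\{\Xi_\rho>t\}}L_\rho^p\le\Big(\frac{Cp}{t}\Big)^p\int_{\mathcal M}L_\rho^p. \tag{5}$$

For $d\le3$ we may take $p=2$. Targets with $\Xi_\rho>t$ then account for an $O(t^{-2})$ share of the integrated squared-bias bound.

**Proposition 1** (Sharpness).

- *(i) If $r\ge3$, then for all $t,\epsilon>0$ some connection and section satisfy $\operatorname{vol}\{\Xi_\infty>t\}>1-\epsilon$. Equation 4 also fails.*
- *(ii) If $\mathcal E$ is a trivial plane bundle and $\mathcal M$ has a non-parallel Killing field, then $\int\Xi_\infty$ is unbounded.*
- *(iii) On every plane bundle there is a $C$ such that, for each large $t$, some connection and section satisfy $\operatorname{vol}\{\Xi_\infty>t\}\ge e^{-Ct}$. Hence the exponential tail in (c) and the factor $p$ in (b) are optimal.*

The two failures differ. In (ii) the connection is nearly flat and follows a symmetry of the base. In (i) the construction is local: a third fibre direction allows rapid rotations about $V$, which cancel the large part of $S$ and leave $FV$ large.

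Table 1: Whether the mean of $\Xi_\infty$ can be arbitrarily large.

| Bundle | Can curvature dominate? | Result |
|---|---|---|
| Tangent bundle of a surface, Levi-Civita | No, uniformly over metrics | Thm. 3 |
| Nontrivial plane bundle | No, uniformly over connections | Thm. 2 |
| Trivial plane bundle, all Killing fields parallel | No, uniformly over connections | Thm. 2 |
| Trivial plane bundle, a non-parallel Killing field | Yes | Prop. 1(ii) |
| Rank at least three | Yes, on nearly the whole base | Prop. 1(i) |

## 5 TANGENT FIELDS AND THE THRESHOLD FOUR

For tangent fields, divergence and curl give a shorter argument with explicit constants. Define the vector field $T$ by $\langle T,X\rangle=\operatorname{tr}(Y\mapsto S(X,Y))$.

**Theorem 3** (Constants independent of the metric). *Let $\mathcal E=T\mathcal M$ with the Levi-Civita connection.*

- *(i) In every dimension, $\|\Delta V-\operatorname{Ric}V\|_2=\|2T-\Delta V\|_2$. In particular $\|\operatorname{Ric}V\|_2\le C_d\|S\|_2$, where $C_d$ depends only on $d$.*
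- *(ii) On every surface, $\|\kappa V\|_2\le2\sqrt5\,\|S\|_2$. On a round sphere, $\|\kappa V\|_2\le\sqrt2\,\|S\|_2$, so $\Xi_\infty>4$ on at most one eighth of the area.*
- *(iii) On a surface, $\Xi_0\le4$ at every critical point of $\operatorname{div}V$ or of $\operatorname{curl}V$. Every value of the pair $(\operatorname{div}V,\operatorname{curl}V)$ is attained at a point where $\Xi_0\le4$.*
- *(iv) A divergence-free or curl-free field on a surface has $\Xi_\rho\le4$ everywhere, for every $\rho$. At any point with $\kappa\ne0$, some divergence-free field has $\Xi_0=4$.*

The threshold of Anonymous (2027) comes from comparing two bias vectors. By (iv), it is also exactly the largest pointwise ratio that an incompressible flow can have.

**The cost of omitting transport.** The normal-coordinate reference carries $v$ at $\operatorname{Exp}_bx$ to $(d\operatorname{Exp}_b)_x^{-1}v$. Let $\mathcal B_{\rm nc}$ and $\mathcal B_{\rm tr}$ be the squared leading biases of the normal-coordinate and transported averages, integrated over targets.

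**Corollary 2** (Curvature-free bias bounds). *The following hold for every tangent field on every closed oriented surface.*

- *(i) Under centred isotropic sampling with $\Sigma_b=\sigma_b^2I$,*
$$\mathcal B_{\rm tr}\le\sigma_b^4\|S\|_2^2,\qquad \mathcal B_{\rm nc}\le\tfrac{20}9\,\sigma_b^4\|S\|_2^2 .$$
- *(ii) Suppose that each target is sampled along one geodesic of uniformly random direction, with centred offsets of variance $\sigma_b^2$. Average the squared conditional biases over the direction. Then $\mathcal B_{\rm nc}\le(1+\sqrt{10}/3)^2\,\mathcal B_{\rm tr}\le4.3\,\mathcal B_{\rm tr}$.*

The two estimators have the same leading noise variance, and on a surface the minimum over $\rho$ of $a\rho^4+a'\rho^{-2}$ scales as $a^{1/3}$. After tuning the radius, the leading risk bounds from (i) therefore differ by $(20/9)^{1/3}<1.31$, whatever the curvature.

**Scope.** Part (i) compares guarantees, whereas part (ii) compares biases field by field. A fieldwise comparison is impossible for exactly isotropic designs, which see only the trace of $S$. For example, give a torus the metric $e^{2t\phi}|dy|^2$ with $\phi$ nonconstant. The field $V=e^{-t\phi}\partial_1$ has $\Delta V=O(t^2)$, while $\|\kappa V\|_2$ has order $t$. In particular $S$ cannot be replaced by $\Delta V$ in Theorem 3(ii).

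## 6 RELATED WORK

The ratio $\Xi$, the radial model and the reference expansions are due to Anonymous (2027). Bias expansions for transported kernel averages appear in Singer & Wu (2012) and Chang et al. (2026), and Das & Snášel (2026) prove concentration for transported means. These results do not bound the curvature term by the field's smoothness.

The closest analytic results are the maximal inequalities for magnetic Schrödinger operators, which bound $D^2\psi$ by the magnetic Laplacian. Guibourg (1993) treats polynomial potentials. Shen (1996) and Ben Ali (2009) assume a reverse Hölder condition on $|B|$ and a bound on $\nabla B$ at a critical scale. Some hypothesis is necessary there: a bounded, divergence-free, rapidly oscillating $A$ keeps the Laplacian of a fixed $\psi$ bounded while $B\psi$ diverges. Corollary 1 removes all hypotheses on $B$ by using the symmetric Hessian in place of its trace. Korn inequalities on manifolds (Chen & Jost, 2002) and for incompatible tensor fields (Neff et al., 2012) concern a fixed linear operator. We know of no earlier version that is uniform over connections.

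Several of our tools are borrowed. The critical radius in Appendix A is modelled on Shen's auxiliary function, although it is built from $\nabla V/V$ instead of the curvature. Comparing with a limiting equation and then using maximal functions is in the spirit of Caffarelli & Peral (1998). Lemma 1 is a covariant form of the classical formula for the gradient of rotation in terms of strain. Proposition 1(iii) uses the standard logarithmic counterexample to Korn's inequality in $L^\infty$. Theorem 3(i) is a short consequence of the Weitzenböck formula and Hodge orthogonality, in the tradition of Yano (1970).

## 7 CONCLUSION

On plane bundles, curvature and field variation cannot be chosen independently, apart from one exception caused by symmetries of the base. From rank three onward, curvature can dominate on nearly the whole manifold. We do not claim that the constants $2\sqrt5$ and $\sqrt2$, or the exponent $p_0$, are optimal. We also leave open whether the full curvature tensor can replace the Ricci tensor in the inequality of Theorem 3(i) when $d\ge3$.

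## APPENDIX

## A PROOF OF THE KORN INEQUALITY

Put $q=p_0-\frac14$ and $m=2q$, and let $m'$ be the exponent conjugate to $m$. Then

$$m>d,\qquad m'<q,\qquad 3q\ge d+1 .$$

Write $[f]_{p,B}=(\operatorname{vol}(B)^{-1}\int_B|f|^p)^{1/p}$ and $\mathsf M_qf(b)=\sup_\ell[f]_{q,B(b,\ell)}$. Besides the Sobolev, Morrey and Rellich theorems, we use two standard facts (Stein, 1993).

- **(S1)** $\|\mathsf M_qf\|_p\le C\|f\|_p$, uniformly for $p\ge p_0$.
- **(S2)** Second-order Riesz transforms on $\mathbb R^d$, and classical pseudodifferential operators of order zero on $\mathcal M$, are bounded on $L^p$ for $1<p<\infty$. Their norms are $O(p)$ for $p\ge2$. This growth follows by interpolation from the weak $(1,1)$ bound for the adjoint.

Unless stated otherwise, constants depend only on $\mathcal M$.

### A.1 A first-order system for the curvature term

**Lemma 1.** *For any rank, $Z_{jk}=F_{jk}V$ satisfies*

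$$\nabla_lZ_{jk}=F_{kl}\nabla_jV+F_{lj}\nabla_kV-F_{jk}\nabla_lV+2(\nabla_jS_{kl}-\nabla_kS_{jl})+\mathrm{Rm}*\nabla V,$$

*where the last term is a contraction with the curvature tensor of the base.*

*Proof.* Insert equation 1 into the Ricci identity for $\nabla V$:

$$\nabla_jS_{kl}-\nabla_kS_{jl}+\tfrac12(\nabla_jZ_{kl}+\nabla_kZ_{lj})=F_{jk}\nabla_lV+\mathrm{Rm}*\nabla V .$$

The Bianchi identity gives

$$\nabla_jZ_{kl}+\nabla_kZ_{lj}+\nabla_lZ_{jk}=F_{kl}\nabla_jV+F_{lj}\nabla_kV+F_{jk}\nabla_lV.$$

Subtract twice the first identity from the second. □

Now let $r=2$. On $\Omega=\{V\ne0\}$ write

$$V=ue,\quad u=|V|,\quad \nabla e=\mathrm iA\,e,\quad h=d\log u,\quad a=h+\mathrm iA,\quad S=s\,e,\quad \zeta=u\,dA .$$

Then $\nabla V=aV$ and $Z=\mathrm i\zeta e$. The two-form $\zeta$ is real. Extending it by zero outside $\Omega$ gives $|\zeta|=|FV|$ everywhere. Equation 1 becomes

$$\nabla_ja_k+a_ja_k=\big(s_{jk}+\tfrac{\mathrm i}2\zeta_{jk}\big)/u. \tag{6}$$

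Let $\ell_0\le1$ be smaller than half the injectivity radius. To *rescale* a ball $B(b,\ell)\subset\Omega$ with $\ell\le\ell_0$, use normal coordinates for the metric $\ell^{-2}g$. The ball becomes the unit ball $\mathbb B\subset\mathbb R^d$. The norms of $a$ and $\nabla V$ are multiplied by $\ell$, and those of $s$ and $\zeta$ by $\ell^2$. The Christoffel symbols, the base curvature and the deviation from the Euclidean metric are $O(\ell^2)$.

Since $F_{kl}\nabla_jV=a_jZ_{kl}$, Lemma 1 reads, on $\mathbb B$,

$$\partial_l\zeta_{jk}=\Lambda(a,\zeta)_{ljk}-2\mathrm i(\partial_js_{kl}-\partial_ks_{jl})+f_{ljk}, \tag{7}$$

where

$$\Lambda(a,\zeta)_{ljk}=a_j\zeta_{kl}+a_k\zeta_{lj}-(h_l+2\mathrm iA_l)\zeta_{jk},\qquad |f|\le C(1+|a|)|s|+C\ell^2(|\zeta|+|\nabla V|).$$

Let $\Gamma$ be the Newtonian kernel. For $\chi\in C_c^\infty(\mathbb B)$, substitute equation 7 into $\chi\zeta=\sum_l\partial_l\Gamma*\partial_l(\chi\zeta)$. This gives

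$$\chi\zeta=\mathsf R(\chi s)+\mathsf I(\zeta\otimes\partial\chi)+\mathsf I(s\otimes\partial\chi)+\mathsf I\big(\chi\Lambda(a,\zeta)+\chi f\big). \tag{8}$$

Here $\mathsf R$ is a matrix of second-order Riesz transforms, and each $\mathsf I$ is convolution with a kernel bounded by $C|y|^{1-d}$. These kernels are locally in $L^{m'}$ because $m>d$. Hence $\mathsf I$ is compact on $L^1(\mathbb B)$. The inequalities of Young and Hölder give, uniformly for $p\ge2$,

$$\|\mathsf Ig\|_{L^p(\mathbb B)}\le C\|g\|_{L^p(\mathbb B)},\qquad \|\mathsf I(a\otimes g)\|_{L^p(\mathbb B)}\le C\|a\|_{L^m(\mathbb B)}\|g\|_{L^p(\mathbb B)}. \tag{9}$$

### A.2 The critical radius

For $K>0$ and $b\in\Omega$, define

$$\ell_K(b)=\sup\big\{\ell\le\ell_0:\ B(b,\ell)\subset\Omega,\ \ \ell^{1-d/m}\|a\|_{L^m(B(b,\ell))}\le K\big\}>0,$$

using the Riemannian volume. The constrained quantity is the rescaled $L^m$ norm of $a$. We need three properties.

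- **(R1)** Morrey's inequality gives $|\log u-\log u(b)|\le CK$ on $B(b,\ell_K(b))$, so the closed ball lies in $\Omega$. By continuity, either $\ell_K(b)=\ell_0$ or the rescaled norm of $a$ equals $K$.
- **(R2)** If $\delta\le K$, then $(\delta/K)^{m/(m-d)}\ell_K\le\ell_\delta\le\ell_K$.
- **(R3)** The function $\ell_K$ is 1-Lipschitz, because $B(b',\ell-d(b,b'))\subset B(b,\ell)$.

Let $t\in\{\frac14,\frac12\}$. By (R3), the relation $b'\in B(b,t\ell_\delta(b))$ implies $\frac12\ell_\delta(b)\le\ell_\delta(b')\le\frac32\ell_\delta(b)$, and it holds whenever $d(b,b')<\ell_\delta(b')/5$. Fubini's theorem therefore gives

$$C^{-1}\|g\|_{L^p(\Omega)}\le\big\|\,b\mapsto[g]_{p,B(b,t\ell_\delta(b))}\big\|_{L^p(\Omega)}\le C\|g\|_{L^p(\Omega)}, \tag{10}$$

with $C$ independent of $p$, $\delta$ and $\ell_0$.

Set $G=|S|+|\nabla V|$.

**Lemma 2** (Local estimate). *Suppose $\ell_0^2\le\delta\le1$. Let $B=B(b,\ell_\delta(b)/2)$, and let $B'$ be the concentric ball of half the radius. For $p\ge2$,*

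$$[\zeta]_{p,B'}\le Cp\,[G]_{p,B}+C\delta\,[\zeta]_{p,B}+C\,[\zeta]_{1,B}.$$

*Proof.* Rescale $B(b,\ell_\delta(b))$, so that $\|a\|_{L^m(\mathbb B)}\le C\delta$. In equation 8 take $\chi=1$ on $\frac13\mathbb B$ with support in $\frac12\mathbb B$. On $\frac14\mathbb B$, the term $\mathsf I(\zeta\otimes\partial\chi)$ is at most $C\|\zeta\|_{L^1(\frac12\mathbb B)}$, because $\partial\chi$ is supported at a positive distance. Bound the other terms by (S2) and equation 9, and undo the scaling. □

It remains to control the last term of Lemma 2 with a small constant.

### A.3 The limiting problem

**Lemma 3** (Growth towards the zero set). *For every $\epsilon>0$ there is a $K\ge1$ with the following property. Let $h=d\log(1+\xi\cdot y)$, where $|\xi|<1$ and $\|h\|_{L^m(\mathbb B)}\ge K$. If a two-form $z$ solves*

$$\partial_lz_{jk}=h_jz_{kl}+h_kz_{lj}-h_lz_{jk} \tag{11}$$

*in distributions on $\mathbb B$, then $\sup_{\frac12\mathbb B}|z|\le\epsilon\,[z]_{q,\mathbb B}$.*

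*Proof.* After a rotation, $h=dy_1/t$ with $t=y_1+1/|\xi|$. For indices $\alpha,\beta,\gamma\ge2$, the system is

$$\partial_1z_{\alpha\beta}=-z_{\alpha\beta}/t,\quad \partial_\gamma z_{\alpha\beta}=0,\quad \partial_1z_{1\alpha}=-2z_{1\alpha}/t,\quad \partial_\beta z_{1\alpha}=z_{\alpha\beta}/t .$$

Its solutions are

$$z_{\alpha\beta}=\lambda_{\alpha\beta}/t,\qquad z_{1\alpha}=\Big(\lambda_\alpha+\sum_\beta\lambda_{\alpha\beta}y_\beta\Big)\Big/t^2,$$

with constant coefficients. Normalize the coefficient vector $\lambda$ to unit length. Then $|z|\le C$ on $\frac12\mathbb B$, where $t\ge\frac12$.

If $\|h\|_{L^m}\to\infty$, then $|\xi|\to1$. By compactness of the unit sphere of coefficients and Fatou's lemma, it suffices to show that $\int_{\mathbb B}|z|^q=\infty$ when $|\xi|=1$. In that case the slice of $\mathbb B$ at height $t\in(0,1)$ contains a centred $(d-1)$-ball of radius $\sqrt t$. The $q$-th power of the norm of a nonzero affine map has integral at least $c\,t^{(d-1+q)/2}$ over this ball. Hence

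$$\int_{\mathbb B}|z|^q\ge c\int_0^1t^{(d-1-3q)/2}\,dt=\infty,$$

because $3q\ge d+1$. □

**Lemma 4** (Gain over the maximal function). *Fix $\delta,\epsilon\in(0,1]$. If $\ell_0$ is small enough in terms of $\mathcal M,\delta,\epsilon$, then for every plane bundle, connection, section and $b\in\Omega$,*

$$[\zeta]_{1,B(b,\ell_\delta(b)/2)}\le\epsilon\,\mathsf M_q\zeta(b)+\ell_0^{-2}\,\mathsf M_qG(b).$$

*Proof.* Take $K$ from Lemma 3 for $\epsilon/2$. In this proof constants may depend on $K$ and $\delta$. Suppose that there are counterexamples at points $b_n$, with $\ell_{0,n}\to0$.

*Step 1: normalization.* Rescale the ball of radius $\ell_n=\ell_K(b_n)$, and multiply $V_n$ by a constant so that $u_n(0)=1$. By (R1), $C^{-1}\le u_n\le C$ on $\mathbb B$. By (R2), the ratios $\theta_n=\ell_\delta(b_n)/\ell_n\le1$ are bounded below. Put $\beta_n=[\zeta_n]_{q,\mathbb B}$. Failure of the inequality implies, in rescaled units,

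$$[\zeta_n]_{1,\frac12\theta_n\mathbb B}>\epsilon\beta_n+\ell_{0,n}^{-2}\big[\,|s_n|+\ell_n|\nabla V_n|\,\big]_{q,\mathbb B}. \tag{12}$$

The left side is at most $C\beta_n$. Thus $\beta_n>0$ and

$$\|s_n\|_{L^q}+\ell_n\|\nabla V_n\|_{L^q}\le C\ell_{0,n}^2\beta_n. \tag{13}$$

*Step 2: passage to the limit.* Let $z_n=\zeta_n/\beta_n$. Since $m'<q$, the products $\Lambda(a_n,z_n)$ are bounded in $L^1$. Equation 13 gives $s_n/\beta_n\to0$ in $L^q$ and $f_n/\beta_n\to0$ in $L^1$. By equation 8, the sequence $z_n$ is precompact in $L^1_{\rm loc}$. Along a subsequence:

- $z_n\to z$ weakly in $L^q$ and, by interpolation, strongly in $L^{m'}_{\rm loc}$;
- $a_n\to a=h+\mathrm iA$ weakly in $L^m$;
- $u_n\to u\ge C^{-1}$ uniformly, with $h=d\log u$.

We have $[z]_{q,\mathbb B}\le1$, and equation 12 gives $\operatorname{ess\,sup}_{\frac12\mathbb B}|z|\ge\epsilon$. Dividing equation 7 by $\beta_n$ and passing to the limit yields $\partial z=\Lambda(a,z)$. The real part of this system is equation 11. Its imaginary part is

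$$A_jz_{kl}+A_kz_{lj}=2A_lz_{jk}. \tag{14}$$

*Step 3: the limiting connection is flat.* By equation 11, $z\in W^{1,1}$ and $|\partial z|\le C|h||z|$. So $\log(\eta+|z|)$ has gradient bounded in $L^m$, uniformly in $\eta>0$, and Morrey's inequality bounds its oscillation. Since $z\not\equiv0$, letting $\eta\to0$ shows that $|z|$ is bounded below.

At a point where $A\ne0$, rotate so that $A$ is a multiple of $dy_1$. Equation 14 with $l=1$ and $j,k\ge2$ gives $z_{jk}=0$. With $l=j=1$ it gives $3z_{1k}=0$. Since $z\neq0$, it follows that $A=0$ almost everywhere. Now

$$dA_n=\beta_n\,z_n/u_n. \tag{15}$$

The left side tends to zero in distributions, while $z_n/u_n\to z/u\ne0$. Therefore $\beta_n\to0$.

*Step 4: the radius is critical.* Suppose that $\ell_n=\ell_{0,n}$ along a subsequence. Since $|A_n|\le C|\nabla V_n|$, equation 13 gives $A_n/\beta_n\to0$ in $L^q$. Then equation 15 gives $z/u=0$, which is false. By (R1), the rescaled $L^m$ norm of $a_n$ equals $K$ for all large $n$.

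*Step 5: the limiting length is affine.* By Step 3 and equation 13, the right side of equation 6 tends to zero in $L^q(\mathbb B)$. The products $a_n\otimes a_n$ are bounded in $L^q$ because $m=2q$. Thus $a_n$ is bounded in $W^{1,q}(\mathbb B)$. This space embeds compactly in $L^{2q}(\mathbb B)$ because $2q>d$, so $a_n\to h$ strongly in $L^m(\mathbb B)$.

Consequently $\|h\|_{L^m(\mathbb B)}=K$ and $\partial h+h\otimes h=0$. The latter says that $\partial^2u=0$. Since $u(0)=1$ and $u\ge C^{-1}$, we have $u=1+\xi\cdot y$ with $|\xi|<1$. Lemma 3 gives $\sup_{\frac12\mathbb B}|z|\le\epsilon/2$, contradicting Step 2. □

### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Insert Lemma 4 into Lemma 2 and take the $L^p$ norm over $b\in\Omega$. By equation 10 and (S1),

$$\|\zeta\|_p\le C_1(p+\ell_0^{-2})\|G\|_p+C_1(\delta+\epsilon)\|\zeta\|_p,$$

where $C_1\ge1$ depends only on $\mathcal M$. Choose $\delta=\epsilon=1/(4C_1)$, and then choose $\ell_0$ as Lemmas 2 and 4 require. The last term is finite because $|\zeta|=|FV|$ is continuous, so it can be absorbed. □

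*Proof of Corollary 1.* Let $d=2$. Cut off $A$ outside a neighbourhood of the support of $\psi$, and shrink both by a factor $\lambda$ so that they fit in a fixed flat torus. Theorem 1 gives

$$\|B_{12}\psi\|_{L^p}\le Cp\big(\|\operatorname{Sym}D^2\psi\|_{L^p}+\lambda\|D\psi\|_{L^p}\big).$$

Let $\lambda\to0$. For $d>2$, apply this on each plane parallel to the $(j,k)$ coordinate plane and integrate the $p$-th powers. □

## B PROOFS FOR SECTION 4

We use the Landau and Gagliardo–Nirenberg inequalities along geodesics.

**Lemma 5.** *For any connection and $p\ge2$,*

$$\|\nabla V\|_p^2\le8d\,\|V\|_p\|S\|_p,\qquad \|\nabla V\|_{2p}^2\le2dp\,\|V\|_\infty\|S\|_p .$$

*Proof.* Express $V$ along a unit-speed geodesic in a parallel frame as $v(t)$, so that $|v''|\le|S|$. We integrate over initial directions with the normalized Liouville measure, which the geodesic flow preserves. By Jensen's inequality, $\|v'\|_p\ge d^{-1/2}\|\nabla V\|_p$.

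Taylor's formula gives $|v'(0)|\le(|v(0)|+|v(t)|)/t+\int_0^t|v''|$. Hence $\|v'\|_p\le2\|V\|_p/t+t\|S\|_p$, and optimizing $t$ proves the first claim.

The derivative of $\langle v,v'\rangle|v'|^{2p-2}$ along the flow has integral zero. Hence $\int|v'|^{2p}\le(2p-1)\|V\|_\infty\int|S||v'|^{2p-2}$, and Hölder's inequality proves the second claim. □

*Proof of Theorem 2.* **(a) ⇒ (b).** Let $\eta\in(0,1]$ be a constant to be chosen. If $\eta\|\nabla V\|_p\le\|S\|_p$, Theorem 1 gives (b). Otherwise Lemma 5 gives

$$\|S\|_p\le\|\nabla V\|_p\le8d\eta\|V\|_\infty .$$

Normalize $\|V\|_\infty=1$. Theorem 1 at the exponent $p_0$ and equation 1 give $\|\nabla^2V\|_{p_0}\le C\eta$. The gradient of the length of a section is bounded by its covariant derivative. Applying Sobolev's inequality to $|\nabla V|$ therefore gives $\|\nabla V\|_{2p_0}\le C\eta$. Since $2p_0>d$, Morrey's inequality bounds the oscillation of $|V|$ by $C\eta$.

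Fix $\eta$, depending only on $\mathcal M$, so that $\frac12\le|V|\le1$. Then $(V,\mathrm iV)$ trivializes $\mathcal E$. By (a), every Killing field is parallel.

Define the one-form $\omega_k=\langle\mathrm iV,\nabla_kV\rangle$, using the real fibre metric. Then

$$\nabla_j\omega_k=\langle\mathrm iV,S_{jk}\rangle+\langle\mathrm i\nabla_jV,\nabla_kV\rangle+\tfrac12|V|\zeta_{jk}. \tag{16}$$

The last two terms are antisymmetric, so $\mathsf D\omega:=\operatorname{Sym}\nabla\omega=\langle\mathrm iV,S\rangle$.

The operator $\mathsf D$ has injective symbol, and its kernel consists of the Killing forms. Let $\mathsf G$ be the Green operator of $\mathsf D^*\mathsf D$. The form $\omega-\mathsf G\mathsf D^*\mathsf D\omega$ is Killing, hence parallel. Thus $\nabla\omega=(\nabla\mathsf G\mathsf D^*)\mathsf D\omega$, and (S2) gives $\|\nabla\omega\|_p\le Cp\|S\|_p$. Equation 16 and Lemma 5 now give

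$$\|\zeta\|_p\le C\big(\|\nabla\omega\|_p+\|\nabla V\|_{2p}^2\big)\le Cp\|S\|_p .$$

**(b) ⇒ (c) ⇒ (d).** Markov's inequality gives $\operatorname{vol}\{\Xi_\infty>t\}\le(Cp/t)^p$. Take $p=t/(eC)$ when this is at least $p_0$, and enlarge the constant to cover smaller $t$. Integrating the tail gives (d).

**(d) ⇒ (a).** This follows from Proposition 1(i) and (ii), proved next. □

*Proof of Proposition 1.* **(i)** The complement $U$ of a cut locus is a contractible chart of full measure, with coordinates $y$. Choose an orthonormal frame $e_0,\dots,e_{r-1}$ of $\mathcal E$ over $U$. Choose a compact set $U_0\subset U$ of volume greater than $1-\epsilon/2$, and $\chi\in C_c^\infty(U)$ equal to one on $U_0$. For $N\ge1$, put

$$\alpha=dy_1,\qquad\varphi=\chi\,dy_2,\qquad\beta=N^{-1}\sin(N^2y_1)\,\varphi,\qquad\gamma=-N\cos(N^2y_1)\,\varphi .$$

Near the support of $\chi$, set $V=e_0$ and

$$\nabla e_0=\alpha e_1+\beta e_2,\qquad\nabla e_1=-\alpha e_0+\gamma e_2,\qquad\nabla e_2=-\beta e_0-\gamma e_1,$$

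with the other frame vectors parallel. This connection is metric. It is independent of $N$ outside the support of $\chi$, so we may extend it and $V$ to the rest of $\mathcal M$ independently of $N$. Near the support,

$$\nabla_j\nabla_kV=-(\alpha_j\alpha_k+\beta_j\beta_k)e_0+(\nabla_j\alpha_k-\gamma_j\beta_k)e_1+(\nabla_j\beta_k+\gamma_j\alpha_k)e_2 .$$

The first two coefficients are $O(1)$. The third is

$$N\cos(N^2y_1)\,(\alpha_j\varphi_k-\varphi_j\alpha_k)+O(N^{-1}),$$

whose leading term is antisymmetric. Hence $\|S\|_\infty+\|\nabla V\|_\infty=O(1)$, while $|FV|\ge cN|\cos(N^2y_1)|-C$ on $U_0$. The part of $U_0$ where $|\cos(N^2y_1)|<N^{-1/2}$ has volume tending to zero. Both claims follow as $N\to\infty$.

**(ii)** Let $X$ be a non-parallel Killing form, so that $dX\not\equiv0$. Take a unit section $V$ and the connection with $\nabla V=\mathrm itX\,V$. Then $S=-t^2(X\otimes X)V$ and $|FV|=t|dX|$. Thus $\int\Xi_\infty$ is a positive multiple of $1/t$. Let $t\to0$.

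**(iii)** Fix a connection and a section $V$ that is parallel and of unit length on a coordinate ball. Let $\chi$ be supported in the ball and equal to one near its centre. Add $\mathrm iA$ to the connection, where

$$A=\chi\,\log(|y|^2+\eta^2)\,(y_1\,dy_2-y_2\,dy_1),\qquad0<\eta<1 .$$

The form $y_1dy_2-y_2dy_1$ is $O(|y|)$ and has zero symmetric Euclidean gradient. So $A$ and $\operatorname{Sym}\nabla A$, and hence $S$, are bounded uniformly in $\eta$. For small $\eta$, we have $|FV|=|dA|\ge c\log(1/\eta)-C$ on $\{|y|\le\eta\}$, a set of volume at least $c\eta^d$. Take $\eta=e^{-C't}$ with $C'$ large. □

## C PROOFS FOR SECTION 5

*Proof of Theorem 3.* **(i)** Contracting equation 1 gives

$$P:=\operatorname{grad}\operatorname{div}V=T-\tfrac12\operatorname{Ric}V.$$

The Weitzenböck formula states that $\Delta V-\operatorname{Ric}V=P+Q$, where $Q=-(d^*dV^\flat)^\sharp$. Therefore $P-Q=2T-\Delta V$, and pointwise

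$$4\langle P,Q\rangle=|\Delta V-\operatorname{Ric}V|^2-|2T-\Delta V|^2. \tag{17}$$

Exact and coexact forms are orthogonal in $L^2$, which proves the identity. The inequality follows because $T$ and $\Delta V$ are traces of $S$.

**(ii)** Identify a tangent plane isometrically with $\mathbb C$ and write

$$S(x,y)=c_0\operatorname{Re}(x\bar y)+c_1xy+c_{-1}\bar x\bar y .$$

Taking traces gives $\Delta V=2c_0$ and $T=c_0+2\bar c_1$. Hence $|2T-\Delta V|=4|c_1|$, and (i) becomes

$$\|\Delta V\|_2=2\|c_0\|_2,\qquad\|\Delta V-\kappa V\|_2=4\|c_1\|_2. \tag{18}$$

Moreover $|S|=\max_\theta|g(\theta)|$ for $g(\theta)=c_0+c_1e^{\mathrm i\theta}+c_{-1}e^{-\mathrm i\theta}$. Parseval's identity gives $|c_0|^2+|c_1|^2\le|S|^2$. Consequently

$$\|\kappa V\|_2\le2\|c_0\|_2+4\|c_1\|_2\le\sqrt{20}\,\big(\|c_0\|_2^2+\|c_1\|_2^2\big)^{1/2}\le\sqrt{20}\,\|S\|_2. \tag{19}$$

On a round sphere, the Hodge Laplacian $\kappa-\Delta$ on one-forms has eigenvalues $l(l+1)\kappa$ with $l\ge1$. Thus $\|\Delta V-\kappa V\|_2\ge2\|\kappa V\|_2$ and $\|\Delta V\|_2\ge\|\kappa V\|_2$. Equation 18 gives $\|S\|_2^2\ge\frac12\|\kappa V\|_2^2$. Markov's inequality gives the area bound $2/16$.

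**(iii)** For each $\phi$, the mean of $g(\theta)e^{-\mathrm i\theta}(1+\cos(\theta-\phi))$ is $c_1+\frac12c_0e^{-\mathrm i\phi}$. The weight $1+\cos(\theta-\phi)$ is nonnegative with mean one. Optimizing $\phi$ gives $2|c_0|+4|c_1|\le4|S|$. At a point where $\Xi_0>4$, it follows that

$$|\Delta V-\kappa V|\ge|\kappa V|-2|c_0|>4|c_1|,$$

so $\langle P,Q\rangle>0$ by equation 17.

On a surface $Q=\mathrm i\operatorname{grad}\operatorname{curl}V$. Hence $-\langle P,Q\rangle$ is the Jacobian of the map $(\operatorname{div}V,\operatorname{curl}V):\mathcal M\to\mathbb R^2$. This Jacobian is negative wherever $\Xi_0>4$, so neither component has a critical point there. If an attained value had all its preimages in $\{\Xi_0>4\}$, it would be a regular value with nonzero signed count. This is impossible, since a map from a closed surface to $\mathbb R^2$ has degree zero.

**(iv)** The bound follows from (iii). For equality at a point $b$ with $\kappa(b)\ne0$, prescribe the two-jet

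$$V(b)\ne0,\qquad\nabla V(b)=0,\qquad c_0=c_{-1}=0,\qquad\bar c_1=\kappa V(b)/4 .$$

Then $\Xi_0(b)=4$, and both $\operatorname{div}V$ and $P=T-\frac12\kappa V$ vanish at $b$. In coordinates in which the area form is $dy_1\wedge dy_2$, the quadratic Taylor polynomial of $V$ is therefore divergence-free. Cutting off its stream function gives a global divergence-free field with the same two-jet. □

*Proof of Corollary 2.* The Jacobi equation gives

$$(d\operatorname{Exp}_b)_x^{-1}P_{\operatorname{Exp}_bx\leftarrow b}=I+\tfrac16\kappa(b)\big(|x|^2I-x\otimes x\big)+O(|x|^3).$$

We combine this expansion with equation 3.

**(i)** The leading biases are $\frac12\sigma_b^2\Delta V$ for transport and $\frac12\sigma_b^2(\Delta V+\frac13\kappa V)$ for normal coordinates. The first has norm at most $\sigma_b^2\|S\|_2$. For the second, write $\Delta V+\frac13\kappa V=\frac43\Delta V-\frac13(\Delta V-\kappa V)$. Equation 18 bounds its norm by

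$$\sigma_b^2\big(\tfrac43\|c_0\|_2+\tfrac23\|c_1\|_2\big)\le\tfrac{\sqrt{20}}3\,\sigma_b^2\|S\|_2 .$$

**(ii)** Given the direction $e$, the leading biases are $\frac12\sigma_b^2S(e,e)$ and $\frac12\sigma_b^2\{S(e,e)+\frac13\kappa(V-\langle V,e\rangle e)\}$. Let $H$ be the root mean square of $S(e,e)$ over targets and directions. By Parseval's identity, $H^2\ge\|c_0\|_2^2+\|c_1\|_2^2$. The added term has root mean square $\|\kappa V\|_2/(3\sqrt2)$, which is at most $\sqrt{10}\,H/3$ by equation 19. The triangle inequality completes the proof. □
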